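# The largest eigenvalue under sub-Gaussian quadratic forms: the worst case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H$ be a real symmetric matrix. Let $W$ be a random symmetric matrix about which we know only that $u^\top Wu$ is 1-sub-Gaussian for every unit vector $u$. This note determines how far $W$ can raise the largest eigenvalue of $H$, in mean and at every confidence level. The answer $\Delta$ comes from a log-determinant equation and is exact up to $O(\Delta^{2/3})$, uniformly in $H$, the dimension and the level. The lower bound uses explicit examples built on a random matrix of rank at most two. As an application we find, for an isotropic variance proxy, how much the intrinsic dimension term in the eigenvalue inequality of Belomestny and Spokoiny can be lowered. We also obtain a worst-case version of the Baik–Ben Arous–Péché transition.

## 1. Introduction

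Centred noise pushes the largest eigenvalue of a matrix upwards on average, and the size of this shift matters in principal component analysis, signal detection and stochastic optimisation. Precise answers are known when the noise has some independence. See Baik, Ben Arous and Péché (2005) and Capitaine, Donati-Martin and Féral (2009) for spiked models. Gaussian matrices and sums of independent matrices are treated by Bandeira, Boedihardjo and van Handel (2023) and Brailovskaya and van Handel (2024).

Belomestny and Spokoiny (2013) assume only that each bilinear form of the noise is sub-Gaussian. They write a function of the largest eigenvalue as the supremum of a smooth random field and bound its shift by an intrinsic dimension plus deviation terms. Their general theorem restricts both the dimension and the confidence level.

Under a similar assumption, O'Rourke, Vu and Wang (2018) obtain perturbation bounds for means of low rank. For a general mean, the sub-Gaussian comparison theorem of Liu (2025) and van Handel (2025, Theorem 1.3) bounds the expected shift by the one caused by a constant multiple of a Gaussian matrix. These results do not identify the worst case, and Section 3 shows that no fixed multiple of the Gaussian orthogonal ensemble (GOE) describes it.

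In this note we identify the worst case to leading order, for all means and all confidence levels. The upper bound uses the PAC-Bayesian method with Gaussian measures, developed for matrices and tensors by Oliveira (2016), Catoni and Giulini (2017), Zhivotovskiy (2024) and Aden-Ali (2025). Our contribution is the choice of two resolvents as covariances, and a family of examples showing that the resulting bound is asymptotically attained.

## 2. Main setup

Let $A=H+W$ be a real symmetric $p\times p$ matrix. Here $H$ is deterministic, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. We make one assumption on the noise.

**(SG)** *For every unit vector $u\in\mathbb R^p$ and every $t\in\mathbb R$,*
$$\mathbb E\exp(t\,u^\top Wu)\le e^{t^2/2}.$$

The letters $C,c$ denote positive absolute constants, which may change from line to line.

**Discussion.** For unit vectors $\gamma,\theta$, polarisation gives
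$$\gamma^\top W\theta=\alpha\,u_1^\top Wu_1-(1-\alpha)\,u_2^\top Wu_2,\qquad \alpha=\|\gamma+\theta\|^2/4,$$
with unit vectors $u_1,u_2$. By convexity, (SG) is equivalent to the same bound for all $\gamma^\top W\theta$.

Up to scaling, this is the exponential moment assumption of Belomestny and Spokoiny when their matrix $V_0$ is a multiple of the identity. For a general $V_0$, our upper bound applies with $\|V_0\|I$ in its place, but we claim sharpness only in the isotropic case. We prescribe the variance proxy, and not the actual covariance.

If $\lambda_1>\lambda_2$, put
$$d_i=\lambda_1-\lambda_i,\qquad \mathtt p=\sum_{i\ge2}\frac1{d_i}.$$
This is their intrinsic dimension term in our normalisation. Indeed, their field is $G(A,\theta)=\theta^\top A\theta-f(\|\theta\|^2)$. Suppose its mean is maximal at the unit top eigenvector $e_1$ of $H$. Then $V_0=2I$, and the negative Hessian of the mean is $D_0^2=2(\lambda_1-H)$ on $e_1^\perp$. So $e_1^\perp$ contributes $\mathtt p$ to $\frac12\operatorname{tr}(D_0^{-2}V_0^2)$.

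## 3. Main result

Fix $x\ge0$ and put $s=\sqrt{2x}$. For $y>\lambda_1$, let $\beta(y)$ be the positive root of
$$\beta-2s=\frac1\beta\log\det\bigl(I+\beta\,(y-H)^{-1}\bigr).\tag{3.1}$$
As $\beta$ grows, the right side decreases from $\operatorname{tr}(y-H)^{-1}$ to $0$. The root is therefore unique and exceeds $2s$. Define
$$\Lambda_x=\min_{y>\lambda_1}\{y+\beta(y)\}-s,\qquad \Delta_x=\Lambda_x-\lambda_1 .\tag{3.2}$$
By Lemma 4.1 below, the minimum is attained, $\Delta_x>1$, and $|\Lambda_x-\Lambda_0|\le s$.

**Theorem 3.1.** *The following holds for all $p$, $H$ and $x\ge0$.*

*(i) If $W$ satisfies (SG) and $\mathcal E$ is an event with $\mathbb P(\mathcal E)\ge e^{-x}$, then*
$$\mathbb E\bigl[\lambda_{\max}(A)\mid\mathcal E\bigr]\le\Lambda_x+3/\Delta_x .$$
*In particular, $\mathbb E\lambda_{\max}(A)\le\Lambda_0+3/\Delta_0$ and*
$$\mathbb P\bigl(\lambda_{\max}(A)>\Lambda_x+3/\Delta_x\bigr)\le e^{-x}.$$

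*(ii) There is a random matrix $W$ satisfying (SG) such that*
$$\mathbb P\bigl(\lambda_{\max}(A)\ge\Lambda_x-C\Delta_x^{2/3}\bigr)\ge e^{-x}.$$

Thus the largest shift that can occur with probability $e^{-x}$ is $\Delta_x\bigl(1+O(\Delta_x^{-1/3})\bigr)$. The case $x=0$ also gives the largest expected shift. Both probability bounds pass to any increasing function of $\lambda_{\max}(A)$. We do not claim that the exponent $2/3$ is optimal.

**Applications (intrinsic dimension).** The first consequence measures how much the term $\mathtt p$ can be reduced.

**Corollary 3.2.** *Let $\lambda_1>\lambda_2$ and put*
$$q=\sum_{i\ge2}\frac1{d_i(d_i+\mathtt p)}\in(0,1).$$
*Then $(1-q)\,\mathtt p\le\Delta_0\le(1-q/4)\,\mathtt p+2$. Consequently, under (SG) and for all $x\ge0$,*
$$\mathbb P\Bigl(\lambda_{\max}(A)>\lambda_1+(1-q/4)\,\mathtt p+\sqrt{2x}+5\Bigr)\le e^{-x}.\tag{3.3}$$
*Along a sequence with $\mathtt p\to\infty$, the largest expected shift under (SG) is asymptotic to $\mathtt p$ if and only if $q\to0$.*

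*Proof.* Take $x=0$. Averaging the convex decreasing function $1/(d+t)$ over $t\in[0,\beta]$ gives
$$\frac1{d+\beta}\le\frac1\beta\log\Bigl(1+\frac\beta d\Bigr)\le\frac1d-\frac{\beta}{2d(d+\beta)} .$$
At a minimiser in (3.2), the left inequality yields $\Delta_0\ge\beta\ge\sum_{i\ge2}(d_i+\Delta_0)^{-1}$. So either $\Delta_0>\mathtt p$, or $\Delta_0\ge\sum_{i\ge2}(d_i+\mathtt p)^{-1}=(1-q)\mathtt p$.

At $y=\lambda_1+1$, the right inequality yields
$$\beta\le1+\mathtt p-\sum_{i\ge2}\frac{\beta}{2d_i(d_i+\beta)} .$$
If $\beta\ge\mathtt p/2$, the sum is at least $q\mathtt p/4$, so $\beta\le1+(1-q/4)\mathtt p$. The same bound is trivial if $\beta<\mathtt p/2$. The remaining claims follow from Theorem 3.1. ∎

For example, let $A=X_1+\dots+X_n$. Suppose the summands are independent, have a common mean with top spectral gap $d>0$, and satisfy (SG) after centring. Applying (3.3) to $A/\sqrt n$ gives
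$$\lambda_{\max}(A)-\lambda_{\max}(\mathbb EA)\le\frac{p-1}{d}+\sqrt n\,\bigl(\sqrt{2x}+5\bigr)$$
with probability at least $1-e^{-x}$, with no relation required between $n$, $p$ and $x$.

If the lower eigenvalues coincide, then $q=(p-1)/(nd^2+p-1)$. So, as $\mathtt p\to\infty$, the intrinsic dimension is the best term that (SG) can deliver exactly when $p\ll nd^2$. This sharpness refers to the class (SG); we do not claim that our examples are sums of $n$ i.i.d. matrices.

**Applications (a single spike).** When $q$ does not tend to zero, the theorem gives the replacement for $\mathtt p$. Let $b_*>0$ solve $e^{b^2}=1+2b^2$, and put
$$d_*=\frac1{2b_*}=0.4460\ldots,\qquad z_*=b_*+d_*=1.5669\ldots$$

**Corollary 3.3.** *Let $H=d\sqrt p\,e_1e_1^\top$ with $d\ge0$ fixed. As $p\to\infty$, the supremum of $\mathbb E\lambda_{\max}(A)/\sqrt p$ under (SG) tends to a limit $z(d)$. If $d\le d_*$, then $z(d)=z_*$. If $d>d_*$, then $z(d)$ is the root $z>d$ of*
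$$(z-d)^2=\log(z/d).$$

*Proof.* Put $x=0$, $y=\bar y\sqrt p$ and $\beta=\bar\beta\sqrt p$. Equation (3.1) becomes
$$\bar\beta^2=\Bigl(1-\frac1p\Bigr)\log\Bigl(1+\frac{\bar\beta}{\bar y}\Bigr)+\frac1p\log\Bigl(1+\frac{\bar\beta}{\bar y-d}\Bigr).$$
Let $b(\bar y)>0$ solve $b^2=\log(1+b/\bar y)$. For each $\bar y>d$ we have $\bar\beta\ge b(\bar y)$ and $\bar\beta\to b(\bar y)$. Hence $\Lambda_0/\sqrt p\to\inf_{\bar y>d}\{\bar y+b(\bar y)\}$.

Now $\bar y=b/(e^{b^2}-1)$ decreases in $b$ and equals $d_*$ at $b_*$. The sum $\bar y+b=b/(1-e^{-b^2})$ decreases for $b<b_*$ and increases for $b>b_*$. So the infimum is $z(d)$, and Theorem 3.1 applies. ∎

We now compare this with the classical picture. The GOE with off-diagonal variance $1/2$ satisfies (SG) with equality. Its limit is $\sqrt2$ for $d\le1/\sqrt2$, and $d+1/(2d)$ otherwise (Capitaine et al., 2009). In contrast, $z(d)=d+1/d+O(d^{-3})$ as $d\to\infty$.

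A multiple of the GOE that dominates the worst case for large $d$ must therefore have a factor of at least $\sqrt2$. At $d=0$ it then gives at least $2$, whereas the true value is $1.5669\ldots$

More generally, take $x=0$ and replace $\log\det(I+M)$ by $\operatorname{tr}M$ in (3.1). Then (3.2) becomes $\min_{y>\lambda_1}\{y+\operatorname{tr}(y-H)^{-1}\}$. This is the free probability formula for Wigner noise with unit entry variance (Lehner, 1999), and it is always larger than $\Lambda_0$.

## 4. Proof of the main result

Fix a minimiser $y$ in (3.2) and write
$$\beta=\beta(y),\qquad r_i=\frac{\beta}{y-\lambda_i},\qquad \ell=\sum_i\log(1+r_i),\qquad \phi(r)=r-\log(1+r).$$
Lemma 4.1 gives $\beta/2\le\Delta_x\le3\beta/2$ and
$$\ell=\beta^2-2s\beta,\qquad \sum_i r_i=2\beta(\beta-s),\qquad \sum_i\phi(r_i)=\beta^2.\tag{4.1}$$

### 4.1 The upper bound

Put $R=(y-H)^{-1}$, $\Sigma=(y+\beta-H)^{-1}$ and $m^2=\operatorname{tr}R-\operatorname{tr}\Sigma$. By (4.1) and Lemma 4.2,
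$$\operatorname{tr}R=2(\beta-s),\qquad m^2=\frac1\beta\sum_i\frac{r_i^2}{1+r_i}\ge\beta .$$
Hence $\operatorname{tr}\Sigma\le\beta\le m^2$. Also $\|\Sigma\|\le1/\beta$.

Let $\pi=N(0,R)$ and
$$T=\int\exp\Bigl(\tfrac12u^\top Wu-\tfrac18\|u\|^4\Bigr)\pi(du).$$
Up to a constant factor, this is $\int e^{G/2}$ for the field of Belomestny and Spokoiny with $f(t)=yt+t^2/4$. Assumption (SG) gives $\mathbb ET\le1$.

Write $\mathbb E_*$ for expectation given $\mathcal E$. Jensen's inequality gives $\mathbb E_*\log T\le x$. For every fixed unit vector $u$, it also gives
$$\mathbb E_*(-u^\top Wu)\le\inf_{t>0}\frac{x+t^2/2}{t}=s .$$
Applying this to the eigenvectors of $\Sigma$, we obtain
$$2\,\mathbb E_*\log T\le s^2,\qquad \mathbb E_*\operatorname{tr}(W\Sigma)\ge-s\operatorname{tr}\Sigma.\tag{4.2}$$

Let $U$ be a measurable unit top eigenvector of $A$, and let $\rho=N(mU,\Sigma)$. Gaussian calculations give
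$$\begin{aligned}
\int u^\top Wu\,d\rho&=m^2U^\top WU+\operatorname{tr}(W\Sigma),\\
\int\|u\|^4d\rho&=(\operatorname{tr}R)^2+2\operatorname{tr}\Sigma^2+4m^2U^\top\Sigma U\le4(\beta-s)^2+6m^2/\beta,\\
2\,\mathrm{KL}(\rho\|\pi)&=m^2U^\top(y-H)U-\beta\operatorname{tr}\Sigma+\ell .
\end{aligned}$$
The variational inequality $\log\int e^F d\pi\ge\int F\,d\rho-\mathrm{KL}(\rho\|\pi)$ now yields
$$2\log T\ge m^2\Bigl(\lambda_{\max}(A)-y-\frac3{2\beta}\Bigr)+\operatorname{tr}(W\Sigma)+\beta\operatorname{tr}\Sigma-\ell-(\beta-s)^2 .$$
Apply $\mathbb E_*$, and use (4.2) together with $s^2+\ell=(\beta-s)^2$:
$$m^2\Bigl(\mathbb E_*\lambda_{\max}(A)-y-\frac3{2\beta}\Bigr)\le2(\beta-s)^2-(\beta-s)\operatorname{tr}\Sigma=(\beta-s)\,m^2 .$$
Thus $\mathbb E_*\lambda_{\max}(A)\le\Lambda_x+3/(2\beta)\le\Lambda_x+3/\Delta_x$.

If the event $\{\lambda_{\max}(A)>\Lambda_x+3/\Delta_x\}$ had probability at least $e^{-x}$, taking it as $\mathcal E$ would give a contradiction. This proves (i). ∎

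### 4.2 The examples

If $\beta$ is bounded by an absolute constant, then $W=0$ proves (ii). So assume that $\beta$ is large and, after a rotation, that $H$ is diagonal. Put
$$\varepsilon=\beta^{-1/3},\qquad \delta=\beta^{-3/4},\qquad B=\beta^{2/5},\qquad \kappa=(1+3\varepsilon)^{-1/2}.$$

**Construction.** Define
$$\eta_i=\frac{\sqrt{\phi(r_i)}}{\beta},\qquad a_i=\frac{\sqrt{1+r_i}}{r_i}\log(1+r_i),\qquad b_i=\frac{1-2\varepsilon}{\beta}\,\frac{\sqrt{1+r_i}}{r_i}\,\phi(r_i).$$
For real $k\ge0$, let $\tau_i(k)=\bigl[(a_i+kb_i)^2-1\bigr]_+$. By (4.1) we have $\sum_i\eta_i^2=1$, and Lemma 4.2 gives
$$0<a_i\le1,\qquad 0<b_i\le(1-2\varepsilon)\eta_i,\qquad \phi(\tau_i(k))\le(1-2\varepsilon)^2k^2\eta_i^2.\tag{4.3}$$

Coordinates of large weight will be kept deterministic. Let $J=\{i:\eta_i>\delta\}$. Since $|J|\le\beta^{3/2}$ and $r_i\le2\beta^2$,
$$\sum_{i\in J}\log(1+r_i)\le\varepsilon\beta^2.\tag{4.4}$$
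Let $g_i=1$ for $i\in J$, and let the other $g_i$ be independent standard normal variables. Set
$$v_i=a_ig_i\mathbf 1\{i\notin J\},\qquad w_i=b_ig_i,\qquad W_0=vw^\top+wv^\top+s\,(2ww^\top-I).$$

Let $\Omega$ be the event on which
$$\Bigl|\sum_i\eta_i^2g_i^2-1\Bigr|\le\varepsilon,\qquad \Bigl|\sum_i\log(1+r_i)\,g_i^2-\ell\Bigr|\le\varepsilon\beta^2,\tag{4.5}$$
and
$$S(k):=\sum_{i\notin J}\tau_i(k)(g_i^2-1)\le\varepsilon k^2+B\quad\text{for all }k\ge0.\tag{4.6}$$
Lemma 4.3 shows that $\mathbb P(\Omega)\ge1-\varepsilon$. We draw $g$ conditionally on $\Omega$, and write $\mathbb E'$ for the corresponding expectation. Proposition 4.4 gives, for every unit vector $u$,
$$\mathbb E'\exp\Bigl(\frac{1-\varepsilon}2\,(u^\top W_0u)^2\Bigr)\le e^{(1-\varepsilon)x+B}.\tag{4.7}$$

**The largest eigenvalue.** Take the test vector $\theta$ with $\theta_i=r_ig_i/\sqrt{1+r_i}$. On $\Omega$, by (4.4) and (4.5),
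$$\begin{aligned}
\theta^\top v&=\sum_{i\notin J}\log(1+r_i)g_i^2=\ell+O(\varepsilon\beta^2),\\
\theta^\top w&=(1-2\varepsilon)\beta\sum_i\eta_i^2g_i^2=\beta+O(\varepsilon\beta),\\
\theta^\top(y+\beta-H)\theta&=\beta\sum_ir_ig_i^2=\beta(\ell+\beta^2)+O(\varepsilon\beta^3).
\end{aligned}$$
The last line uses $r_i=\log(1+r_i)+\beta^2\eta_i^2$. Lemma 4.2 also gives $\|\theta\|^2\ge\sum_i\phi(r_i)g_i^2\ge\beta^2/2$.

Recall that $\Lambda_x=y+\beta-s$, $0<\ell\le\beta^2$ and $s<\beta/2$. Dropping the nonnegative term $(1-\kappa)s\|\theta\|^2$, we get
$$\theta^\top(H+\kappa W_0-\Lambda_x)\theta\ge2\ell\beta+2s\beta^2-\beta(\ell+\beta^2)-C\varepsilon\beta^3 .$$
The main terms cancel by (4.1). Therefore
$$\lambda_{\max}(H+\kappa W_0)\ge\Lambda_x-C\beta^{2/3}\quad\text{on }\Omega.\tag{4.8}$$
It remains to turn $\kappa W_0$ into a matrix that satisfies (SG) exactly.

**Case 1: $s\ge\varepsilon\beta$.** Here $\varepsilon x\ge\beta/2$. Let $\chi$ be independent of $g$, taking each of the values $1$ and $-1$ with probability $e^{-x}$, and the value $0$ otherwise. Put $W=\chi\kappa W_0$.

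Each $u^\top Wu$ is symmetric. Since $\kappa^2\le1-\varepsilon$, (4.7) gives
$$\mathbb E\exp\bigl((u^\top Wu)^2/2\bigr)\le1+2e^{B-\varepsilon x}\le3/2 .$$
So (SG) holds by Lemma 5.1. On the event $\chi=1$, (4.8) is the required bound.

**Case 2: $s=0$.** Put $W=\kappa(W_0-\mathbb E'W_0)$. Fix a unit vector $u$ and split $X=u^\top W_0u$ as $X_1+X_2$, where
$$X_1=2(u^\top v)(u_J^\top w_J),\qquad X_2=2(u^\top v)(u_{J^c}^\top w_{J^c}).$$

Before conditioning, $X_1$ is centred Gaussian with variance at most $4\|u_{J^c}\|^2\|u_J\|^2\le1$. The event $\Omega$ is invariant under $g_{J^c}\mapsto-g_{J^c}$, so $X_1$ remains symmetric. Bernoulli's inequality then gives
$$\mathbb E'e^{tX_1}=1+\mathbb E'(\cosh tX_1-1)\le1+\frac{e^{t^2/2}-1}{1-\varepsilon}\le\exp\frac{t^2}{2(1-\varepsilon)} .$$

Before conditioning, the two factors of $X_2$ are centred Gaussian with variances at most $1$ and $\delta^2$. By (5.2), $\|X_2\|_{\psi_1}\le C\delta$, and this remains true after conditioning. In particular, $\|\mathbb E'W_0\|\le C\delta$.

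Let $\bar X=X-\mathbb E'X$. If $|t|\le B$, then $|t|\delta/\varepsilon\le\beta^{-1/60}$. So Hölder's inequality with weights $1-\varepsilon$ and $\varepsilon$, together with (5.3), gives
$$\log\mathbb E'e^{t\bar X}\le\frac{t^2}{2(1-\varepsilon)^2}+\frac{Ct^2\delta^2}{\varepsilon}\le(1+3\varepsilon)\frac{t^2}2 .$$
If $|t|>B$, use $tX\le\frac{t^2}{2(1-\varepsilon)}+\frac{1-\varepsilon}2X^2$ and (4.7). Since $1/B=o(\varepsilon)$,
$$\log\mathbb E'e^{t\bar X}\le\frac{t^2}{2(1-\varepsilon)}+B+C\delta|t|\le(1+3\varepsilon)\frac{t^2}2 .$$
Thus $W$ satisfies (SG). Centring changes the eigenvalue in (4.8) by at most $C\delta$, so (ii) holds with probability one.

**Case 3: $0<s<\varepsilon\beta$.** By Lemma 4.1, $|\Lambda_x-\Lambda_0|\le s\le C\Delta_x^{2/3}$. The example already obtained for $x=0$ therefore works for this $x$ too. This proves (ii). ∎

### 4.3 Auxiliary results

**Lemma 4.1.** *The minimum in (3.2) is attained. Every minimiser satisfies (4.1) and $\beta/2\le\Delta_x\le3\beta/2$. Moreover, $\Delta_x>1$ and $|\Lambda_x-\Lambda_0|\le s$.*

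*Proof.* The function $\beta(y)$ is smooth by the implicit function theorem. Equation (3.1) implies $y-\lambda_1\ge\beta/(e^{\beta^2}-1)$, so $\beta(y)\to\infty$ as $y\downarrow\lambda_1$. Hence the minimum is attained at a point where $\beta'(y)=-1$. Differentiating
$$\beta^2-2s\beta=\sum_i\{\log(y+\beta-\lambda_i)-\log(y-\lambda_i)\}$$
at that point gives $2(\beta-s)=\sum_i(y-\lambda_i)^{-1}$. These are the first two identities in (4.1), and the third is their difference.

It follows that $\sum_ir_i\ge2\sum_i\log(1+r_i)$. Since $r<2\log(1+r)$ on $(0,2]$, we must have $r_1>2$. Thus $0<y-\lambda_1<\beta/2$. Together with $s<\beta/2$, this gives the two-sided bound on $\Delta_x$. Also
$$\Delta_x>\beta-s=\sqrt{s^2+\ell}\ge\sqrt{\log3}>1 .$$

Finally, fix $y$ and let $\beta_0$ be the root of (3.1) for $s=0$. The right side of (3.1) is decreasing, so $\beta_0\le\beta\le\beta_0+2s$. This proves the last claim. ∎

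**Lemma 4.2.** *For $r>0$, put $a=\sqrt{1+r}\,\log(1+r)/r$ and $b=\sqrt{1+r}\,\phi(r)/r$. Then $\phi(r)\le r^2/(1+r)$, $a\le1$ and $b^2\le\phi(r)$. Moreover,*
$$\phi\bigl([(a+tb)^2-1]_+\bigr)\le t^2\phi(r),\qquad t\ge0 .$$

*Proof.* We have
$$\frac{(1+r)\phi(r)}{r^2}=\int_0^1\frac{t(1+r)}{1+tr}\,dt .\tag{4.9}$$
This expression increases in $r$ and is at most one. The bounds on $\phi(r)$ and $b^2$ follow.

Let $h(z)=\sqrt{\phi(z^2-1)}$ for $z\ge1$. At $z=\sqrt{1+r}$ we have $h'(z)=r/(zh(z))$, so $h'(z)^{-2}$ equals (4.9). Hence $h$ is concave. At this point $h/h'=b$ and $z-b=a$, so the tangent line gives
$$h(z')\le\sqrt{\phi(r)}\;\frac{z'-a}{b},\qquad z'\ge1 .$$
Taking $z'=1$ shows that $a\le1$. Taking $z'=a+tb$ proves the last inequality when $a+tb\ge1$; otherwise it is trivial. ∎

**Lemma 4.3.** *For large $\beta$, $\mathbb P(\Omega)\ge1-\varepsilon$.*

*Proof.* By (5.1), the two centred sums in (4.5) have $\psi_1$-norms at most $C\delta$ and $C\beta$. For the second bound we use $\sum_ir_i\le2\beta^2$ and $\log^2(1+r_i)\le r_i$, which follows from $a_i\le1$.

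For (4.6), write $S(k)=k^2S_0+S_1(k)$ with $S_0=\sum_{i\notin J}b_i^2(g_i^2-1)$. Then $\|S_0\|_{\psi_1}\le C\delta$.

The function $\tau_i(k)-k^2b_i^2$ vanishes at zero. Its derivative is $2a_ib_i$ where $a_i+kb_i>1$, and $-2kb_i^2$ where $a_i+kb_i<1$. In both cases its modulus is at most $2b_i$. Therefore $\|S_1'(k)\|_{\psi_1}\le C$ for almost all $k$. Now
$$\sup_{k\ge0}\frac{|S(k)|}{\varepsilon k^2+B}\le\frac{|S_0|}{\varepsilon}+\int_0^\infty\frac{|S_1'(t)|}{\varepsilon t^2+B}\,dt .$$
The right side has $\psi_1$-norm at most $C\delta/\varepsilon+C(\varepsilon B)^{-1/2}\le C\beta^{-1/30}$.

Each of the three conditions thus fails with probability at most $2\exp(-c\beta^{1/30})$. ∎

**Proposition 4.4.** *For large $\beta$, inequality (4.7) holds for every unit vector $u$.*

*Proof.* Put $L=u^\top v$ and $K=u^\top w$, so that
$$X=u^\top W_0u=2LK+s(2K^2-1).$$
On $\Omega$ we have $K^2\le\|w\|^2\le(1-2\varepsilon)^2(1+\varepsilon)<1$. Since $4K^2(1-K^2)+(2K^2-1)^2=1$, the Cauchy–Schwarz inequality gives the first step in
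$$X^2\le s^2+\frac{L^2}{1-K^2}\le s^2+\frac14+\max_{k\in\mathbb Z}\bigl\{(L+kK)^2-k^2\bigr\}.\tag{4.10}$$
For the second step, note that the quadratic in $k$ has leading coefficient in $[-1,0)$, and its maximum over $\mathbb R$ is $L^2/(1-K^2)$.

Fix $k\in\mathbb Z$ and let
$$\xi=\frac1{\|u_{J^c}\|}\sum_{i\notin J}u_i(a_i+kb_i)g_i ,$$
with $\xi=0$ if $u_{J^c}=0$. By Cauchy–Schwarz and (4.3),
$$(L+kK)^2\le\xi^2+(1-2\varepsilon)^2k^2\sum_{i\in J}\eta_i^2 .\tag{4.11}$$

Let $\mathbb Q$ be the law under which the $g_i$, $i\notin J$, are independent centred normal variables with variances $1/(1+\tau_i(|k|))$. Under $\mathbb Q$, the variable $\xi$ is centred Gaussian with variance at most one. Hence
$$\mathbb E_{\mathbb Q}\,e^{(1-\varepsilon)\xi^2/2}\le\varepsilon^{-1/2}.$$
On $\Omega$, by (4.3) and (4.6),
$$2\log\frac{d\mathbb P}{d\mathbb Q}=S(|k|)+\sum_{i\notin J}\phi(\tau_i(|k|))\le B+\varepsilon k^2+(1-2\varepsilon)^2k^2\sum_{i\notin J}\eta_i^2 .$$
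Combine these two bounds with (4.11). Since $\sum_i\eta_i^2=1$ and $\varepsilon+(1-2\varepsilon)^2-(1-\varepsilon)\le-\varepsilon$, we obtain
$$\mathbb E\Bigl[\mathbf 1_\Omega\exp\Bigl(\frac{1-\varepsilon}2\bigl\{(L+kK)^2-k^2\bigr\}\Bigr)\Bigr]\le\varepsilon^{-1/2}e^{B/2}e^{-\varepsilon k^2/2}.$$

Sum over $k\in\mathbb Z$, and use (4.10) and Lemma 4.3. The left side of (4.7) is then at most $C\varepsilon^{-1}e^{(1-\varepsilon)x+B/2}$. For large $\beta$ we have $C\varepsilon^{-1}\le e^{B/2}$. ∎

## 5. Appendix

Write $\|X\|_{\psi_1}=\inf\{K>0:\mathbb Ee^{|X|/K}\le2\}$. The next three facts are standard; see Vershynin (2018, Sections 2.7 and 2.8). For independent standard normal $g_i$ and real $c_i$,
$$\Bigl\|\sum_ic_i(g_i^2-1)\Bigr\|_{\psi_1}\le C\Bigl(\sum_ic_i^2\Bigr)^{1/2}.\tag{5.1}$$
For centred Gaussian variables $Y,Z$, not necessarily independent,
$$\|YZ\|_{\psi_1}\le C\,(\mathbb EY^2\,\mathbb EZ^2)^{1/2}.\tag{5.2}$$
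If $\|X\|_{\psi_1}\le K$, then
$$\log\mathbb Ee^{t(X-\mathbb EX)}\le Ct^2K^2,\qquad|t|\le c/K.\tag{5.3}$$
By Jensen's inequality, conditioning on an event of probability at least $1/2$ at most doubles the $\psi_1$-norm.

**Lemma 5.1.** *If $X$ is symmetric and $\mathbb Ee^{X^2/2}\le3/2$, then $\mathbb Ee^{tX}\le e^{t^2/2}$ for all real $t$.*

*Proof.* We have
$$\cosh(tX)-1=2\sinh^2(tX/2)\le2\bigl(e^{|tX|/2}-1\bigr)^2\le2\bigl(e^{t^2/2}-1\bigr)\bigl(e^{X^2/2}-1\bigr),$$
where the last step is Cauchy–Schwarz for the power series. Take expectations. ∎

## References

- Aden-Ali, I. (2025). On the injective norm of sums of random tensors and the moments of Gaussian chaoses. arXiv:2503.10580.
- Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33.
- Bandeira, A. S., Boedihardjo, M. T. and van Handel, R. (2023). Matrix concentration inequalities and free probability. *Invent. Math.* 234.
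- Belomestny, D. and Spokoiny, V. (2013). Concentration inequalities for smooth random fields. arXiv:1307.1565.
- Brailovskaya, T. and van Handel, R. (2024). Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.* 34.
- Capitaine, M., Donati-Martin, C. and Féral, D. (2009). The largest eigenvalues of finite rank deformation of large Wigner matrices: convergence and nonuniversality of the fluctuations. *Ann. Probab.* 37.
- Catoni, O. and Giulini, I. (2017). Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.
- Lehner, F. (1999). Computing norms of free operators with matrix coefficients. *Amer. J. Math.* 121.
- Liu, J. (2025). Simple and sharp generalization bounds via lifting. arXiv:2508.18682.
- Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields* 166.
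- O'Rourke, S., Vu, V. and Wang, K. (2018). Random perturbation of low rank matrices: improving classical bounds. *Linear Algebra Appl.* 540.
- van Handel, R. (2025). On the subgaussian comparison theorem. arXiv:2512.18588.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Zhivotovskiy, N. (2024). Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. *Electron. J. Probab.* 29.
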